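\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Dcrit}{D^{\mathrm{crit}}_{L,\alpha}}
\newcommand{\FExp}{F_{\mathrm{Exp}}}

\title{Bounding the Power of Causal Graph Falsification\\With a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of a causal graph is useful only if wrong graphs tend to fail it.
Orchard, Faller and Janzing give a finite-sample guarantee of this kind for a
Kolmogorov--Smirnov test on outlier scores. Their proof rests on the
Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant. We give
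a proof of a few lines that invokes no concentration inequality: we count the
scores below one threshold and differentiate the logarithm of a binomial
probability. The argument covers every sample size, significance level and
alternative in the original theorem, and halves its bound on the probability
of missing a wrong graph.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Causal graphs are usually supplied by an expert or by a discovery algorithm,
and either can be mistaken. \citet{orchard2026} check a candidate graph against
an outlier event. Every variable other than the root causes receives a score,
which measures how surprising its value is given its proposed parents. The true
graph produces independent standard exponential scores, so a candidate can be
tested with the Kolmogorov--Smirnov (KS) statistic. Their main power theorem
(Theorem~22 there) bounds the probability that this test overlooks a fraction
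of scores that have been pushed above a level $b$.

Their proof controls the empirical distribution function at all points at once,
which requires a substantial theorem on empirical processes
\citep{dkw1956,massart1990}. However, the KS test rejects as soon as it finds a
large discrepancy at \emph{one} point, and the alternative tells us which point
to inspect: too few scores lie below $b$. In this work we follow that count
alone. The resulting proof:
\begin{itemize}
  \item uses only the formula for binomial probabilities, one derivative, and
  $u(1-u)\leq 1/4$;
  \item relies on no lemma of \citet{orchard2026} and on no quoted tail bound;
  \item and gives the whole theorem, with the prefactor $2$ replaced by $1$.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones and credits
its ingredients. Section~\ref{sec:prelims} recalls the test and the statement
to be proved. Section~\ref{sec:power} gives the proof, and then turns briefly
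to the companion optimality theorem for the binomial test, whose proof is
deferred to Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}
The only earlier proof of the power theorem that we know of is the original
one. \citet{orchard2026} bound from below the supremum distance between the
null and alternative distribution functions, pass to the sample by the triangle
inequality, and bound the supremum of the sampling error by the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. The difficulty lies in this last
step, where their constants require the sharp form due to \citet{massart1990}.
\citet{reeve2024} has given a short proof of that inequality, which still uses
a reverse martingale, Doob's maximal inequality, a saddle-point lemma and a
Pinsker-type bound. Our argument needs no uniform estimate, so it dispenses
with the inequality altogether.

The ideas we use in its place are classical. Bounding the power of the KS test
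by a binomial probability at a single point is due to
\citet{massey1950,massey1951}, who then applied a normal approximation.
\citet{birnbaum1953} obtained sharp power bounds for the one-sided test. The
binomial tail estimate that we derive along the way is that of
\citet{okamoto1959}; see also \citet{chernoff1952} and \citet{hoeffding1963}.
Its usual proof applies Markov's inequality to a moment generating function,
optimises a parameter, and bounds the resulting exponent by a quadratic. Closer
to ours is the proof that compares two binomial laws term by term, found in
\citet[Section~3.4]{mulzer2018}, who credits discussions with Devroye, Lugosi
and Morin and points to the likelihood ratio method of \citet{chen2013}. There
one shows that the likelihood ratio is monotone and evaluates it at the
threshold to obtain a relative entropy; a quadratic exponent then follows from
Pinsker's inequality. We merge these steps by applying the derivative estimate
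from the textbook proof of Pinsker's inequality
\citep[Lemma~11.6.1]{cover2006} directly to each binomial probability. Our
contribution is the short route to the theorem of \citet{orchard2026}, and we
claim no new concentration inequality.

\section{Preliminaries}\label{sec:prelims}
We adopt the setting of \citet{orchard2026}. The law $P$ of $X_1,\dots,X_n$
factorises according to a causal DAG $\cG$. An outlier sample is generated by
altering the mechanisms of the \emph{root causes}, indexed by $\cR$, and
leaving the other $L:=n-|\cR|\geq 1$ mechanisms intact. Given a candidate graph
$\hat\cG$ and real-valued feature maps $\tau_i$, the \emph{conditional outlier
score} \citep{budhathoki2022} of $x_i$ given its proposed parents is
\[
  S(x_i\mid\pa_i^{\hat\cG})
  := -\log P\bigl(\tau_i(X_i)\geq\tau_i(x_i)\mid
     \PA_i^{\hat\cG}=\pa_i^{\hat\cG}\bigr).
\]
Write $S_1,\dots,S_L$ for the scores of the non-root causes in the outlier
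sample. With $\FExp(s):=(1-e^{-s})\,\bI[s\geq0]$, their empirical CDF and KS
statistic are
\[
  F_L(s):=\frac1L\sum_{j=1}^L\bI[S_j\leq s],
  \qquad
  D_L:=\sup_s\,\lvert F_L(s)-\FExp(s)\rvert.
\]

Suppose that $H_0:\hat\cG=\cG$ holds and that each $\tau_i(X_i)$ has a
continuous law given the parents of $X_i$. Then the scores are iid with CDF
$\FExp$. Indeed, list the variables in a topological order. By the probability
integral transform, each score is standard exponential conditionally on all
earlier variables, and these determine all earlier scores
\citep[cf.][]{rosenblatt1952}. The level-$\alpha$ KS test therefore rejects
$H_0$ when $D_L\geq\Dcrit$, where $\Dcrit\geq0$ is the usual critical value.

Power is measured against the following alternative, with parameters
$\pi\in[0,1]$ and $b\geq0$:
\begin{description}
  \item[$H_1$:] $S_1,\dots,S_L$ are iid with CDF $F=\pi G+(1-\pi)\FExp$, where
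  $G$ is any CDF with $G(b)=0$.
\end{description}
In the causal application, $\pi$ is the fraction of non-root causes with
detectably wrong parents, and $b=(1-\eta_{\max})\lambda$ is determined by the
strength $\lambda$ of the outlier and a contraction coefficient $\eta_{\max}$
\citep[Remark~20]{orchard2026}. As in the original theorem, $H_1$ itself is an
assumption. We allow all values of $\pi$ and $b$, so the conditions that lead
to these particular values will not be needed.

\paragraph{Problem statement:} writing $|x|_+:=\max(0,x)$, prove from first
principles the bound of \citet[Theorem~22]{orchard2026},
\begin{equation}\label{eq:original}
  P_{H_1}(D_L\geq\Dcrit)\;\geq\;1-2e^{-2L\,|\pi(1-e^{-b})-\Dcrit|_+^2}.
\end{equation}

\section{Bounding power with a single count}\label{sec:power}

\subsection{Bounding the power of the KS test}
Under $H_1$, the test can fail to reject only if unusually many scores fall
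below $b$. We show that each such count becomes exponentially more likely when
the chance of falling below $b$ is raised. Since the raised probabilities sum
to at most one, the original ones must be exponentially small in total.

\begin{theorem}[\textbf{Power of the KS test}]\label{thm:power}
For every $d\geq0$,
\[
  P_{H_1}(D_L\geq d)\;\geq\;1-e^{-2L\,|\pi(1-e^{-b})-d|_+^2}.
\]
\end{theorem}

\begin{proof}
Put $q:=1-e^{-b}$, $p:=(1-\pi)q$ and $a:=q-d$, so that $a-p=\pi q-d$. If
$a\leq p$, the claimed lower bound is zero. Assume therefore that
$0\leq p<a<1$.

As $F(b)=p$, the count $M:=LF_L(b)$ takes the value $k\in\{0,\dots,L\}$ with
probability $w_k(p)$, where $w_k(u):=\binom Lk u^k(1-u)^{L-k}$. As
$D_L\geq q-M/L$, the event $D_L<d$ forces $M>La$.

For $k>La$ and $0<u\leq a$, the inequality $u(1-u)\leq1/4$ gives
\[
  \frac{\mathrm d}{\mathrm du}\log w_k(u)
  \;=\;\frac{k-Lu}{u(1-u)}\;\geq\;4L(a-u).
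\]
Integrating from $p$ to $a$ yields $w_k(p)\leq e^{-2L(a-p)^2}w_k(a)$. (If
$p=0$, this holds because $w_k(0)=0$.) Hence
\[
  P_{H_1}(D_L<d)\;\leq\;\sum_{k>La}w_k(p)
  \;\leq\; e^{-2L(a-p)^2}\sum_{k>La}w_k(a)
  \;\leq\; e^{-2L(a-p)^2}.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Recovering the original bound}]
Taking $d=\Dcrit$ proves \eqref{eq:original}, with $1$ in place of the
prefactor $2$. No regularity of $G$ was used; in particular, it may have atoms.
\end{remark}

The smaller prefactor could also be obtained from the one-sided DKW inequality
of \citet{reeve2024}. Here it takes no extra work, because only one tail of one
count is ever considered.

\subsection{Testing with the count itself}
The other theorem in the main text of \citet{orchard2026}, their Theorem~23,
concerns a test based directly on such a count. It plays no part in the proof
above, and we include it so that both theorems are covered. Fix $t\geq0$ and
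let $N_t:=\sum_j\bI[S_j\geq t]$. Write $\bE_\pi$ for expectation when the
scores are iid with density
\begin{equation}\label{eq:density}
  f_\pi(s):=\pi e^{-(s-t)}\,\bI[s\geq t]+(1-\pi)e^{-s},\qquad s\geq0,
\end{equation}
so that $\pi=0$ is the null. A test is a $[0,1]$-valued measurable function of
the scores, giving the probability of rejection.

\begin{theorem}[\textbf{Optimality of the binomial test}]\label{thm:ump}
Let $m\in\{0,\dots,L\}$, and let $\phi$ be a test that equals $1$ when $N_t>m$
and $0$ when $N_t<m$. Then $\phi$ is uniformly most powerful at its size: every
test $\psi$ with $\bE_0\psi\leq\bE_0\phi$ satisfies
$\bE_\pi\psi\leq\bE_\pi\phi$ for all $\pi\in(0,1]$.
\end{theorem}

The test that rejects when the upper binomial tail at $N_t$ is at most $\alpha$
has this form. As $N_t$ is discrete, its size may be smaller than $\alpha$, and
its optimality refers to that size. Randomising on the boundary $N_t=m$ gives
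an optimal test of size exactly $\alpha$.

\section{Conclusion}
We have shown that the KS power guarantee for falsifying causal graphs follows
from the number of scores below a single threshold. One elementary derivative
estimate for that count replaces the DKW--Massart inequality, and gives a
slightly stronger bound under the same alternative.

\begin{thebibliography}{99}

\bibitem[Birnbaum(1953)]{birnbaum1953}
Z.~W. Birnbaum. On the power of a one-sided test of fit for continuous
probability functions. \emph{Annals of Mathematical Statistics},
24(3):484--489, 1953.

\bibitem[Budhathoki et~al.(2022)]{budhathoki2022}
K.~Budhathoki, L.~Minorics, P.~Bl\"obaum and D.~Janzing. Causal structure-based
root cause analysis of outliers. In \emph{International Conference on Machine
Learning}, 2022.

\bibitem[Chen(2013)]{chen2013}
X.~Chen. A likelihood ratio approach for probabilistic inequalities.
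arXiv:1308.4123, 2013.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based
on the sum of observations. \emph{Annals of Mathematical Statistics},
23(4):493--507, 1952.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley,
second edition, 2006.

\bibitem[Dvoretzky et~al.(1956)]{dkw1956}
A.~Dvoretzky, J.~Kiefer and J.~Wolfowitz. Asymptotic minimax character of the
sample distribution function and of the classical multinomial estimator.
\emph{Annals of Mathematical Statistics}, 27(3):642--669, 1956.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Massart(1990)]{massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
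\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[Massey(1950)]{massey1950}
F.~J. Massey. A note on the power of a non-parametric test. \emph{Annals of
Mathematical Statistics}, 21(3):440--443, 1950.

\bibitem[Massey(1951)]{massey1951}
F.~J. Massey. The Kolmogorov--Smirnov test for goodness of fit. \emph{Journal
of the American Statistical Association}, 46(253):68--78, 1951.

\bibitem[Mulzer(2018)]{mulzer2018}
W.~Mulzer. Five proofs of Chernoff's bound with applications.
arXiv:1801.03365, 2018.

\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson. On the problem of the most efficient tests of
statistical hypotheses. \emph{Philosophical Transactions of the Royal Society
of London, Series A}, 231:289--337, 1933.

\bibitem[Okamoto(1959)]{okamoto1959}
M.~Okamoto. Some inequalities relating to the partial sum of binomial
probabilities. \emph{Annals of the Institute of Statistical Mathematics},
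10:29--35, 1959.

\bibitem[Orchard et~al.(2026)]{orchard2026}
W.~R. Orchard, P.~M. Faller and D.~Janzing. Falsifying causal graphs with
outlier events. In \emph{Conference on Uncertainty in Artificial Intelligence},
2026. arXiv:2607.12145.

\bibitem[Reeve(2024)]{reeve2024}
H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality. arXiv:2403.16651, 2024.

\bibitem[Rosenblatt(1952)]{rosenblatt1952}
M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Annals of
Mathematical Statistics}, 23(3):470--472, 1952.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:ump}}
We use the same likelihood ratio as \citet{orchard2026}, and write out the
comparison of \citet{neyman1933} where they cite the Karlin--Rubin theorem. By
\eqref{eq:density}, the likelihood ratio of the sample against the null is
$\Lambda(N_t)$, where
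\[
  \Lambda(k):=(1-\pi+\pi e^t)^k(1-\pi)^{L-k},\qquad 0^0:=1.
\]
This is non-negative and non-decreasing in $k$. Since $\phi-\psi\geq0$ when
$N_t>m$ and $\phi-\psi\leq0$ when $N_t<m$, we have
$(\phi-\psi)(\Lambda(N_t)-\Lambda(m))\geq0$ everywhere. Taking expectations
under the null,
\[
  \bE_\pi[\phi-\psi]=\bE_0[(\phi-\psi)\Lambda(N_t)]
  \geq\Lambda(m)\,\bE_0[\phi-\psi]\geq0,
\]
which is the claim.\qed

\end{document}
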